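# The Test Error of Transfer Learning from Several Pretrained Linear Models: A Short Proof via a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Boharon and Dar's formula for the expected test error of linear regression penalized toward several pretrained models. We pair the normal equations with one test vector and remove one training example. The result is a difference of squares, which gives a linear equation for the whole test error. The proof differentiates no resolvent and cites no limit theorem of random matrix theory. Its only concentration estimate is the variance of a quadratic form. It allows general, misspecified task relations and anisotropic target inputs, and needs four input moments where the original theorem assumes more than eight. The consistency results for overparameterization debiasing follow as a corollary.

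## 1 Introduction

A pretrained model can stand in for training data that a target task lacks. In linear regression its value can be computed exactly. Boharon and Dar [1] did so for an estimator penalized toward $m$ least-squares source models, each of which may be overparameterized. Their main theorem [1, Theorem 4.4] gives the asymptotic expected test error for general task relations and target covariance.

That theorem concerns one expectation. Its proof passes through much stronger statements: almost-sure approximations of a random resolvent, and of a product of two resolvents, against arbitrary test matrices. This raises two questions. *Can the expected error be read directly from the equations that define the estimator? How little must be known about the random design to do so?*

After a change of coordinates, let $e$ be the estimation error and $W$ the input covariance. The test error is $\mathcal E=\sigma_\epsilon^2+\mathbb E\|e\|_W^2$. Let $\mu$ be the error of a noiseless population problem with a suitably rescaled covariance. We show that **a single leave-one-out calculation gives**

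$$
\mathbb E\big[(e-\mu)^TW(e+\mu)\big]=q\,\mathcal E+o(1)
$$

for an explicit $q<1$. The left side equals $\mathcal E-\sigma_\epsilon^2-\mathbb E\|\mu\|_W^2$, so we can solve for $\mathcal E$. Bias and variance come out together. **The calculation needs only two scalar approximations for the design**, and both follow from one trace identity.

Section 4 states the theorem, and Appendix B proves it from first principles. Section 5 deduces the consistency results.

## 2 Related Works

**Test Error of Linear Transfer Learning:** The proof in [1] imports two results of Dar, LeJeune and Baraniuk [2]. One is the second moment of a pretrained model. The other is a lemma on one- and two-resolvent approximations, which rests on Rubio and Mestre [3] and Dobriban and Sheng [4]. We keep the change of coordinates of [1, 2] and use neither imported result.

**The Risk of Ridge Regression:** In those coordinates the problem is ridge regression with an anisotropic signal, whose risk formula is well known [5, 6, 7]. With $Q$ denoting the resolvent, the usual proof has three stages:

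1. Approximate normalized traces of $Q$.
2. Approximate $Q$ in arbitrary fixed directions.
3. Pass to $QWQ$, by differentiation or by a further resolvent expansion.

Stark and Dörnemann [8] recently carried this out under four moments, with rates, so we claim no novelty for our moment condition or rate for ridge regression. They also give a counterexample to an auxiliary lemma of [3] and reprove the sample-covariance case. Our proof keeps a small part of stage 1 and replaces stages 2 and 3 by the calculation displayed above.

**Leave-One-Out Arguments:** Our trace step is a version of the classical argument of Silverstein and Bai [9]; see also Yaskov [10]. The closest precedents for working with the estimator itself are El Karoui [11], who removes observations and also predictors, and Bellec [12], who derives risk identities for Gaussian designs from Stein's formula. Mourtada and Rosasco [13] obtain upper bounds on the ridge risk by elementary exchangeability arguments. Our contribution is the test vector that closes the equation for the risk in one step. We know of no earlier use of it.

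## 3 Problem Formulation and Notations

The model is that of [1]. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\|a\|_W^2=a^TWa$.

**Source tasks.** For $j=1,\dots,m$, source $j$ has parameters $\theta_j\in\mathbb R^d$, an $\widetilde n_j\times d$ design $Z_j$, and a noise vector $\xi_j$ with i.i.d. centered entries of variance $\sigma_{\xi_j}^2$. Its pretrained model is the minimum-norm least-squares fit

$$
\widehat\theta_j=Z_j^+(Z_j\theta_j+\xi_j).
$$

**Target task.** We observe $y=X\beta+\epsilon$. The matrix $X$ has $n$ i.i.d. rows of covariance $\Sigma_x$, and $\epsilon$ has i.i.d. centered entries of variance $\sigma_\epsilon^2$. The tasks are related through deterministic matrices $H_j$:

$$
\theta_j=H_j\beta+\eta_j,\qquad \eta_j\sim\mathcal N\big(0,\tfrac{\sigma_{\eta_j}^2}{d}I\big),\qquad \beta\sim\mathcal N\big(0,\tfrac bd I\big).
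$$

All of $\beta,X,\epsilon,Z_j,\xi_j,\eta_j$ are independent.

### 3.1 The Transfer Learning Estimator

Given $\alpha>0$ and deterministic substitutes $\widetilde H_j$ for the $H_j$, define

$$
\widehat\beta_{\rm TL}=\arg\min_w\ \|y-Xw\|^2+n\alpha\sum_{j=1}^m\|\widetilde H_jw-\widehat\theta_j\|^2,
\qquad
\bar{\mathcal E}_{\rm TL}=\sigma_\epsilon^2+\mathbb E\|\widehat\beta_{\rm TL}-\beta\|_{\Sigma_x}^2 .
$$

**Assumption 3.1.** $\sum_j\widetilde H_j^T\widetilde H_j\succeq r_HI$ for some $r_H>0$ that does not depend on $d$.

Put

$$
R=\Big(\sum_j\widetilde H_j^T\widetilde H_j\Big)^{1/2},\qquad W=R^{-1}\Sigma_xR^{-1},\qquad U_j=R^{-1}\widetilde H_j^T .
$$

Since $\sum_jU_jU_j^T=I$, we have $\|U_j\|\le1$.

## 4 The General Case: Arbitrary Task Relations and Target Covariance

**Assumption 4.1.** Each $Z_j$ has i.i.d. standard Gaussian entries.

**Assumption 4.2.** The target inputs are distributed as $\Sigma_x^{1/2}t$, where $\|\Sigma_x\|$ is bounded and $t$ has i.i.d. entries with mean $0$, variance $1$ and bounded fourth moment.

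**Assumption 4.3.** The number $m$ is fixed. As $d\to\infty$, we have $d/n\to\gamma\in(0,\infty)$, $d/\widetilde n_j\to\gamma_j\in(0,\infty)$, $\|H_j\|_F^2/d\to\kappa_j<\infty$ and $\|\widetilde H_j\|_F^2=O(d)$.

These conditions are implied by those of [1]. Let $c>0$ solve

$$
\frac1c-1=\frac\gamma d\operatorname{Tr}\{W\Omega^{-1}\},\qquad \Omega=cW+\alpha I, \tag{1}
$$

and set

$$
q=\frac{\gamma c^2}{d}\|W\Omega^{-1}\|_F^2,\qquad s=\frac1{1-q}.
$$

This is the $s=1+c'$ of [1], because their $c'$ equals $q/(1-q)$.

Let $\rho_j=\min\{1,\widetilde n_j/d\}$, with limit $\bar\rho_j=\min\{1,1/\gamma_j\}$. Let $\Delta_j=H_j-\widetilde H_j$ and $A_j=\widetilde H_j^T(\bar\rho_jH_j-\widetilde H_j)$. The source matrices of [1], with the cases $\gamma_j<1$ and $\gamma_j>1$ written as one, are

$$
\begin{aligned}
\Gamma_j^{\rm single}={}&\frac{\bar\rho_j}{d}\Big(\sigma_{\eta_j}^2+\frac{\gamma_j\sigma_{\xi_j}^2}{|1-\gamma_j|}\Big)I
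+\frac bd\Big(\bar\rho_j\Delta_j\Delta_j^T+(1-\bar\rho_j)\widetilde H_j\widetilde H_j^T\Big)\\
&+\frac bd\,\bar\rho_j(1-\bar\rho_j)\Big(\kappa_jI-H_jH_j^T-\frac1d\operatorname{diag}(H_jH_j^T)\Big),
\end{aligned}
$$

$$
\Gamma_\infty=R^{-1}\Big(\frac bd\sum_{j\ne l}A_jA_l^T+\sum_j\widetilde H_j^T\Gamma_j^{\rm single}\widetilde H_j\Big)R^{-1}.
$$

**Theorem 4.4** (Boharon and Dar). *Suppose that Assumptions 3.1 and 4.1–4.3 hold and that every $\gamma_j\neq1$. For each fixed $\alpha>0$, the difference between $\bar{\mathcal E}_{\rm TL}$ and*

$$
\sigma_\epsilon^2\Big(1+\frac\gamma d\operatorname{Tr}\{W\Omega^{-1}\}
+\gamma\operatorname{Tr}\Big\{\Big(\frac{\alpha^2}{\gamma\sigma_\epsilon^2}\Gamma_\infty-\frac\alpha dI\Big)\Omega^{-1}sW\Omega^{-1}\Big\}\Big) \tag{2}
$$

*tends to zero. Expression (2) equals*

$$
\frac{\sigma_\epsilon^2+\alpha^2\operatorname{Tr}\{\Gamma_\infty W\Omega^{-2}\}}{1-q}. \tag{3}
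$$

Since (2) depends on $d$, a vanishing difference is the meaning of the arrow in [1]. Form (3) also covers $\sigma_\epsilon=0$.

At the threshold $\gamma_j=1$, [1] sets $\Gamma_\infty=\infty$ and excludes the case from its proof. Divergence of the error needs a nondegeneracy condition, since a source with $\widetilde H_j=0$ has no effect. Appendix B.5 proves that $\bar{\mathcal E}_{\rm TL}\to\infty$ if $\gamma_j=1$, $\sigma_{\xi_j}>0$ and $\liminf\frac1d\operatorname{Tr}\{U_j^TWU_j\}>0$.

The core of the theorem is the following statement about ridge regression.

**Proposition 4.5.** *Let $X$ have $n$ i.i.d. rows $x_i^T$ with $x_i\sim Bt$, where $t$ is as in Assumption 4.2 and $BB^T=W$. Let $\epsilon$ be centered with covariance $\sigma^2I_n$, and let $u$ have finite second moment $\Gamma=\mathbb E[uu^T]$. Assume that $X,\epsilon,u$ are independent, and put*

$$
S=\tfrac1nX^TX,\qquad Q=(S+\alpha I)^{-1},\qquad e=Q\big(\tfrac1nX^T\epsilon+\alpha u\big). \tag{4}
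$$

*Then, with $\delta=n^{-1/2}+|d/n-\gamma|$,*

$$
\Big|\sigma^2+\mathbb E\|e\|_W^2-\frac{\sigma^2+\alpha^2\operatorname{Tr}\{\Gamma W\Omega^{-2}\}}{1-q}\Big|
\le C(\sigma^2+\operatorname{Tr}\Gamma)\,\delta. \tag{5}
$$

*The constant $C$ depends only on upper bounds for $\|W\|$, $\mathbb Et_1^4$, $\gamma$, $d/n$, $\alpha$ and $1/\alpha$.*

The proposition is proved in Appendix B.2 and the theorem in Appendix B.4. The proof also explains the denominator in (3). **Each training example perturbs the estimator in proportion to its own out-of-sample residual**, so a fraction $q$ of the test error feeds back into the test error.

## 5 Overparameterization, Debiasing and Consistency

For $\gamma_j\ne1$, define

$$
v_j=\bar\rho_j\Big((1-\bar\rho_j)b\kappa_j+\sigma_{\eta_j}^2+\frac{\gamma_j\sigma_{\xi_j}^2}{|1-\gamma_j|}\Big). \tag{6}
$$

Appendix B.3 shows that this is the limiting total variance of source $j$ about its conditional mean.

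Suppose now that $\Sigma_x=I$, each $H_j$ is orthogonal, and the sources share one sample size and the same noise levels. Write $\rho,\bar\rho,v$ and $\gamma_{\rm src}\neq1$ for the common values, and assume $v,\sigma_\epsilon>0$. Take $\widetilde H_j=a_dH_j$ with $a_d\to a>0$. Plain transfer is $a_d=1$, and the debiasing of [1] is $a_d=\rho$.

**Corollary 5.1.** *Let*

$$
\psi_m=b\Big(\frac{\bar\rho}{a}-1\Big)^2+\frac{v}{ma^2},\qquad \lambda_m=\frac{\gamma\sigma_\epsilon^2}{\psi_m}.
$$

*As $d\to\infty$, the optimal $\alpha$ tends to $\lambda_m/(ma^2)$. The optimally tuned error tends to $\mathcal E_m=\sigma_\epsilon^2(1+\gamma g)$, where $g$ is the positive root of $\gamma\lambda_mg^2+(1-\gamma+\lambda_m)g=1$. Moreover,*

$$
\Big(\frac1{\psi_m}+\frac1{\gamma\sigma_\epsilon^2}\Big)^{-1}\le\mathcal E_m-\sigma_\epsilon^2\le\psi_m .
$$

The proof is in Appendix C. It follows that **$\mathcal E_m\to\sigma_\epsilon^2$ as $m\to\infty$ exactly when $a=\bar\rho$.** Plain transfer is therefore consistent for $\gamma_{\rm src}<1$ and inconsistent for $\gamma_{\rm src}>1$, and debiasing restores consistency. This recovers Theorems 5.2, 5.4 and 5.6 of [1].

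## 6 Conclusion

The expected test error of transfer learning from several pretrained models satisfies a scalar linear equation, up to a vanishing remainder. Deriving that equation from the normal equations proves the theorem of Boharon and Dar using only rank-one updates, exchangeability and elementary moment calculations.

# Appendices

## A Limitations

Like the theorem it proves, our argument concerns the expected error at a positive penalty, with isotropic Gaussian source inputs. It does not give the almost-sure resolvent approximations of [2, 8].

## B Proofs for Section 4

### B.1 The Constants $c$ and $q$

Write

$$
T=W\Omega^{-1},\qquad \tau(M)=\frac\gamma d\operatorname{Tr}M .
$$

Equation (1) says that $c+\tau\big(cW(cW+\alpha I)^{-1}\big)=1$. The left side is continuous and strictly increasing in $c$, vanishes at $0$, and is at least $1$ at $c=1$. So there is a unique positive solution, and $1\le1/c\le1+\gamma\|W\|/\alpha$.

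The matrix $T$ is symmetric, $0\preceq cT\preceq I$, and

$$
\Omega T=W,\qquad I-cT=\alpha\Omega^{-1},\qquad \tau(T)=\frac1c-1,\qquad q=c^2\tau(T^2).
$$

In particular $q\le\tau(cT)=1-c$, so $1\le s\le1/c$ is bounded. Also,

$$
\tau(\alpha W\Omega^{-2})=\tau(T-cT^2)=\frac{1-q}{c}-1. \tag{7}
$$

The coefficient of $\sigma_\epsilon^2$ in (2) is therefore $\frac1c-s\big(\frac{1-q}c-1\big)=s$. This proves that (2) equals (3).

### B.2 Proof of Proposition 4.5

Constants $C$ have the dependence stated in the proposition. We write $Y\approx Y'$ if $(\mathbb E|Y-Y'|^2)^{1/2}\le C\delta$.

For symmetric $N$, expanding the square gives

$$
\operatorname{Var}(t^TNt)=(\mathbb Et_1^4-1)\sum_kN_{kk}^2+2\sum_{k\ne l}N_{kl}^2 .
$$

Apply this to the symmetric part of $B^TMB$, and then take $M=aa^T$. For every deterministic matrix $M$ and vector $a$, we get

$$
\operatorname{Var}(x_i^TMx_i)\le C\|M\|_F^2,\qquad \mathbb E(a^Tx_i)^4\le C\|a\|^4. \tag{8}
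$$

**Step 1: two scalar approximations.** Let $Q_i=(S-\frac1nx_ix_i^T+\alpha I)^{-1}$, which is independent of $x_i$. The matrices $Q$, $Q_i$ and $Q_i-Q$ have norm at most $1/\alpha$, and the last has rank at most one. The Sherman–Morrison formula gives

$$
Qx_i=c_iQ_ix_i,\qquad c_i:=\frac1{1+\frac1nx_i^TQ_ix_i}=1-\frac1nx_i^TQx_i\in(0,1]. \tag{9}
$$

With $h=\frac1nx_1^TTQx_1$, we claim that

$$
c_1\approx c,\qquad c_1h\approx q. \tag{10}
$$

Let $G\in\{I,T,T^2\}$. By (8), conditionally on $Q_i$, and then by the rank-one bound,

$$
\tfrac1nx_i^TGQ_ix_i\approx\tfrac1n\operatorname{Tr}\{WGQ_i\}\approx\tau(WGQ).
$$

The right side is bounded by $C$ in absolute value. The map $z\mapsto1/(1+z)$ is $1$-Lipschitz on $[0,\infty)$, so the case $G=I$ gives $c_i\approx\widehat c:=1/(1+\tau(WQ))$. Hence, by (9),

$$
\tfrac1nx_i^TGQx_i\approx\widehat c\,\tau(WGQ). \tag{11}
$$

Average over $i$. Since $QS=I-\alpha Q$, the left side becomes $\frac1n\operatorname{Tr}\{G-\alpha GQ\}\approx\tau(G)-\alpha\tau(GQ)$. Thus

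$$
\tau(G)\approx\tau(\Omega GQ)+(\widehat c-c)\,\tau(WGQ). \tag{12}
$$

For $G=T$, this reads $\frac1c-\frac1{\widehat c}\approx(\widehat c-c)\tau(WTQ)$. Using $W-cWT=\alpha T$, we obtain

$$
0\approx\frac{\widehat c-c}{c}\Big(\frac1{\widehat c}-c\,\tau(WTQ)\Big)=(\widehat c-c)\,\frac{1+\alpha\tau(TQ)}{c}.
$$

The last fraction is at least $1$ because $T,Q\succeq0$. So $\widehat c\approx c$, and therefore $c_1\approx c$.

For $G=T^2$, (12) now gives $\tau(WTQ)\approx\tau(T^2)$. Then (11) with $G=T$ gives $h\approx c\,\tau(T^2)=q/c$. This proves (10).

**Step 2: reduction to bounded $\epsilon$ and $u$.** By independence,

$$
\mathbb E\|e\|_W^2=\frac{\sigma^2}{n}\mathbb E\operatorname{Tr}\{QWQS\}+\alpha^2\operatorname{Tr}\{\Gamma\,\mathbb E[QWQ]\}. \tag{13}
$$

So the difference in (5) depends on the laws of $\epsilon$ and $u$ only through $(\sigma^2,\Gamma)$, and it is linear in this pair. By the spectral decomposition of $\Gamma$, it suffices to bound it by $C\delta$ for the pairs $(1,0)$ and $(0,uu^T)$ with $\|u\|=1$.

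We may therefore assume that $u$ is deterministic, $\|u\|\le1$, $\sigma\le1$, and the $\epsilon_i$ are independent and uniform on $\{\pm\sigma\}$.

**Step 3: the difference of squares.** The vector $e$ minimizes $\frac1n\sum_i(\epsilon_i-x_i^Tw)^2+\alpha\|w-u\|^2$ over $w$. Its normal equations are

$$
\alpha(e-u)=\frac1n\sum_{i=1}^n(\epsilon_i-x_i^Te)\,x_i. \tag{14}
$$

Let $e'$ minimize the same objective with the term $i=1$ deleted. It is independent of $(x_1,\epsilon_1)$. Comparing each objective with its value at $w=0$ gives the deterministic bounds $\|e\|,\|e'\|\le C$.

Put $r=\epsilon_1-x_1^Te'$. Subtracting the two sets of normal equations and using (9) gives

$$
e-e'=\frac rn\,Qx_1,\qquad \epsilon_1-x_1^Te=c_1r. \tag{15}
$$

Now set $\mu=\alpha\Omega^{-1}u$, and **pair (14) with the vector $T(e+\mu)$**. By exchangeability, the $n$ terms on the right have equal expectations. With $f=x_1^TT(e'+\mu)$, equation (15) gives $x_1^TT(e+\mu)=f+hr$. We obtain the exact identity

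$$
\alpha\,\mathbb E\big[(e-u)^TT(e+\mu)\big]=\mathbb E[c_1rf]+\mathbb E[c_1hr^2]. \tag{16}
$$

By (8), conditionally on $e'$, we have $\mathbb Er^4,\mathbb Ef^4\le C$. Cauchy–Schwarz and (10) therefore let us replace $c_1$ by $c$ in the first term, and $c_1h$ by $q$ in the second, at a cost of $O(\delta)$. Integrating over $(x_1,\epsilon_1)$ gives

$$
\mathbb E[rf]=-\mathbb E\big[e'^TWT(e'+\mu)\big],\qquad \mathbb E[r^2]=\sigma^2+\mathbb E\|e'\|_W^2 .
$$

In these two expressions we may replace $e'$ by $e$, again at a cost of $O(\delta)$. Indeed, all the vectors are bounded, and (15) gives

$$
\mathbb E\|e-e'\|\le\frac{(\mathbb Er^2\;\mathbb E\|x_1\|^2)^{1/2}}{n\alpha}\le Cn^{-1/2}.
$$

Writing $\mathcal E=\sigma^2+\mathbb E\|e\|_W^2$, we have turned (16) into

$$
\mathbb E\big[(\alpha(e-u)+cWe)^TT(e+\mu)\big]=q\,\mathcal E+O(\delta).
$$

But $\alpha(e-u)+cWe=\Omega(e-\mu)$ and $\Omega T=W$. The left side is therefore

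$$
\mathbb E\big[(e-\mu)^TW(e+\mu)\big]=\mathcal E-\sigma^2-\alpha^2u^TW\Omega^{-2}u .
$$

Solving for $\mathcal E$ and using $1/(1-q)\le C$ proves (5). ∎

### B.3 Second Moments of the Pretrained Models

Let $P_j=Z_j^+Z_j$. This is a rotation-invariant orthogonal projection of rank $\rho_jd$, so $\mathbb EP_j=\rho_jI$. We can write

$$
\widehat\theta_j=\rho_jH_j\beta+\zeta_j,\qquad \zeta_j=(P_j-\rho_jI)H_j\beta+P_j\eta_j+Z_j^+\xi_j. \tag{17}
$$

Given $\beta$, the $\zeta_j$ are independent and centered whenever they are integrable.

**Lemma B.1.** *If $\gamma_j\ne1$, then $\big\|\mathbb E[\zeta_j\zeta_j^T]-\frac{v_j}dI\big\|_*\to0$, where $v_j$ is given by (6).*

*Proof.* Drop the index $j$. Given $Z$, the three terms of $\zeta$ are independent and centered, so their second moments add. The middle term contributes $\rho\sigma_\eta^2I/d$.

By rotation invariance, the last term contributes $\nu\sigma_\xi^2I/d$, where $\nu=\mathbb E\|Z^+\|_F^2$. Now $\|Z^+\|_F^2$ is the trace of the inverse Gram matrix of $\min\{d,\widetilde n\}$ standard Gaussian vectors in dimension $\max\{d,\widetilde n\}$. Each diagonal entry of that inverse is the reciprocal of the squared distance from one vector to the span of the others. This squared distance has law $\chi^2_{|d-\widetilde n|+1}$. Hence

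$$
\nu=\frac{\min\{d,\widetilde n\}}{|d-\widetilde n|-1}\ \text{ if }|d-\widetilde n|\ge2,\qquad \nu=\infty\ \text{ otherwise}. \tag{18}
$$

In particular, $\nu\to\bar\rho_j\gamma_j/|1-\gamma_j|$.

The first term vanishes if $\rho=1$. Otherwise, fix a unit vector $w$ and set

$$
N=\mathbb E\big[(P-\rho I)ww^T(P-\rho I)\big]-\frac{\rho(1-\rho)}dI .
$$

This matrix has trace zero and commutes with every orthogonal map that fixes $w$. Thus $w$ is an eigenvector, $N$ is scalar on $w^\perp$, and $\|N\|_*=2|w^TNw|$.

The variable $w^TPw$ is distributed as the sum of $\widetilde n$ squared coordinates of a uniform unit vector. Its law is $\mathrm{Beta}(\frac{\widetilde n}2,\frac{d-\widetilde n}2)$, with variance $2\rho(1-\rho)/(d+2)$. Therefore

$$
\|N\|_*=2\rho(1-\rho)\Big|\frac2{d+2}-\frac1d\Big|\le\frac1d .
$$

Apply this conditionally on $\beta$, in the direction of $H\beta$. Up to nuclear norm $\mathbb E\|H\beta\|^2/d$, the first term contributes $\rho(1-\rho)\,\mathbb E\|H\beta\|^2\,I/d$. Since $\mathbb E\|H\beta\|^2\to b\kappa$, adding the three contributions proves the lemma. ∎

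### B.4 Proof of Theorem 4.4

The normal equations for $\widehat\beta_{\rm TL}$ give

$$
\big(\tfrac1nX^TX+\alpha R^2\big)(\widehat\beta_{\rm TL}-\beta)=\tfrac1nX^T\epsilon+\alpha Ru,\qquad u=\sum_jU_j(\widehat\theta_j-\widetilde H_j\beta).
$$

So $e=R(\widehat\beta_{\rm TL}-\beta)$ has the form (4) for the design $XR^{-1}$, with $B=R^{-1}\Sigma_x^{1/2}$. Moreover, $\bar{\mathcal E}_{\rm TL}=\sigma_\epsilon^2+\mathbb E\|e\|_W^2$, the vector $u$ is independent of $(X,\epsilon)$, and $\|W\|\le\|\Sigma_x\|/r_H$.

The matrix $s\alpha^2W\Omega^{-2}$ has bounded operator norm. By Proposition 4.5, it remains to show that $\Gamma=\mathbb E[uu^T]$ satisfies $\operatorname{Tr}\Gamma=O(1)$ and $\|\Gamma-\Gamma_\infty\|_*\to0$.

By (17),

$$
\Gamma=\frac bdDD^T+\sum_jU_j\,\mathbb E[\zeta_j\zeta_j^T]\,U_j^T,\qquad D=\sum_jU_j(\rho_jH_j-\widetilde H_j).
$$

Let $\bar D=R^{-1}\sum_jA_j$, which is $D$ with $\bar\rho_j$ in place of $\rho_j$. Since $\|U_j\|\le1$, Assumption 4.3 gives $\|\bar D\|_F=O(\sqrt d)$ and $\|D-\bar D\|_F=o(\sqrt d)$. Hence

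$$
\|DD^T-\bar D\bar D^T\|_*\le\|D-\bar D\|_F\big(\|D\|_F+\|\bar D\|_F\big)=o(d).
$$

Together with Lemma B.1, this shows that $\Gamma$ is within $o(1)$ in nuclear norm of

$$
\frac bd\bar D\bar D^T+\sum_j\frac{v_j}dU_jU_j^T, \tag{19}
$$

whose trace is bounded.

On the other hand, expanding $\Delta_j\Delta_j^T$ gives

$$
\Gamma_j^{\rm single}=\frac bd(\bar\rho_jH_j-\widetilde H_j)(\bar\rho_jH_j-\widetilde H_j)^T+\frac{v_j}dI-\frac{b\bar\rho_j(1-\bar\rho_j)}{d^2}\operatorname{diag}(H_jH_j^T).
$$

The last term has nuclear norm $O(1/d)$. Substituting the other two into $\Gamma_\infty$ gives exactly (19). Thus $\|\Gamma-\Gamma_\infty\|_*\to0$. ∎

### B.5 The Interpolation Threshold

Suppose that $\gamma_j=1$. Then $\nu_j\to\infty$ by (18), with infinite values allowed. The noise $\xi_j$ enters $e$ only through the term $\alpha QU_jZ_j^+\xi_j$. Integrate over $\xi_j$ first, and then use the rotation invariance of $Z_j$. This gives

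$$
\bar{\mathcal E}_{\rm TL}\ge\sigma_{\xi_j}^2\,\nu_j\cdot\frac{\alpha^2}d\operatorname{Tr}\{U_j^T\,\mathbb E[QWQ]\,U_j\}.
$$

Apply (5) and (13) with $\sigma=0$ and $\Gamma=U_jU_j^T/d$. The last factor equals

$$
\frac{s\alpha^2}d\operatorname{Tr}\{U_j^TW\Omega^{-2}U_j\}+o(1)\ \ge\ \Big(\frac\alpha{\alpha+\|W\|}\Big)^2\frac1d\operatorname{Tr}\{U_j^TWU_j\}+o(1).
$$

Under the conditions stated after Theorem 4.4, this stays bounded away from zero. Hence $\bar{\mathcal E}_{\rm TL}\to\infty$. ∎

## C Proof of Corollary 5.1

Here $R^2=ma_d^2I$. So $\widehat\beta_{\rm TL}-\beta$ itself has the form (4), with $W=I$, penalty $\lambda=ma_d^2\alpha$, and

$$
u=\Big(\frac\rho{a_d}-1\Big)\beta+\frac1{ma_d}\sum_jH_j^T\zeta_j .
$$

Since $H_j\beta$ is isotropic, $\mathbb E[\zeta_j\zeta_j^T]$ is a multiple of $I$. By Lemma B.1, $\mathbb E[uu^T]=\psi_{m,d}I/d$ with $\psi_{m,d}\to\psi_m$. If $\ell_k$ are the eigenvalues of $S$, then (13) reads

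$$
\bar{\mathcal E}_{\rm TL}-\sigma_\epsilon^2=\mathbb E\sum_{k=1}^d\frac{\sigma_\epsilon^2\ell_k/n+\lambda^2\psi_{m,d}/d}{(\ell_k+\lambda)^2}.
$$

We optimize this termwise, as in [1]. The $k$th summand has $\lambda$-derivative $2\ell_k(\lambda\psi_{m,d}/d-\sigma_\epsilon^2/n)/(\ell_k+\lambda)^3$. The optimum is therefore $\lambda=d\sigma_\epsilon^2/(n\psi_{m,d})$, which tends to $\lambda_m$.

The bound (5) is uniform for penalties near $\lambda_m$, and $c$ depends continuously on the penalty. Evaluate $c$ and $q$ at $\lambda_m$. Using $\psi_m\lambda_m=\gamma\sigma_\epsilon^2$ and (7), we get

$$
\mathcal E_m=\frac{\sigma_\epsilon^2}{1-q}\Big(1+\frac{\gamma\lambda_m}{(c+\lambda_m)^2}\Big)=\frac{\sigma_\epsilon^2}{c}.
$$

Put $g=1/(c+\lambda_m)$. Equation (1) says that $1/c=1+\gamma g$, and eliminating $c$ gives the stated quadratic equation. Finally, $0<c\le1$ gives $1/(1+\lambda_m)\le g\le1/\lambda_m$. Multiplying by $\gamma\sigma_\epsilon^2$ gives the two bounds. ∎
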